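# A Short Proof of the Normal-Exponential Envelope for Gamma Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract — Zusammenfassung**

**A Short Proof of the Normal-Exponential Envelope for Gamma Distributions.** The gamma generators GN and GO of Ahrens and Dieter rest on an inequality of Dieter. For every shape parameter $a>1$, a normal curve of variance $\sigma^2=a+(8a/3)^{1/2}$ that touches the gamma density at its mode covers it up to $\sqrt6\,\sigma$ to the right of the mode. The original proof was described as lengthy and left to a preprint. Here the inequality is obtained from one differentiation with respect to $a$, which also explains the constants. The accompanying quick tests are proved as well, for gamma distributions with $a\ge2.53$ and for symmetrical beta distributions with $a>3/2$.

**Ein kurzer Beweis für die Normal-Exponential-Majorante der Gammaverteilung.** Dieters Ungleichung, auf der die Verfahren GN und GO beruhen, wird für alle $a>1$ durch eine einzige Differentiation nach $a$ bewiesen. Auch die zugehörigen Schnelltests werden begründet (Gammaverteilung für $a\ge2.53$, symmetrische Betaverteilung für $a>3/2$).

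*Key words and phrases:* Random numbers, gamma distribution, beta distribution, rejection method, inequalities.

## 1. Introduction

Ahrens and Dieter [1] sample from the gamma $(a)$ distribution, $a>1$, by covering the bulk of the density with a normal curve and the tail with an exponential curve. The central result behind this method is their Lemma 3.2, due to Dieter, which says that the two curves really are a cover. This note gives a short proof of that result, with the same constants and for all $a>1$.

For the original proof, which it calls lengthy, [1] refers to the preprint Dieter-Ahrens [3]. I have seen neither this preprint nor the related report [4], and I know of no other proof in print. The comparison with the original therefore rests on its authors' description. Later gamma generators, such as those of Marsaglia and Tsang [6], Greaves [5] and Devroye [2], use other envelopes and do not address Dieter's inequality.

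The idea is to hold the standardized abscissa fixed and to vary the parameter. The logarithm of the ratio of the gamma and normal curves, divided by $a-1$, then increases to zero. The division is what makes the proof short, because it leaves no logarithm in the derivative. Proving an inequality through monotone approach to a limit is a classical device, familiar from $(1+x/n)^n$ and from Stirling's formula. Monotonicity of gamma *probabilities* in the shape parameter is studied by Pinelis [7].

Section 2 contains the main proof, which uses only elementary calculus, and then derives the sampling method. Sections 3 and 4 are supplements. They prove Lemmas 3.3 and 4.2 of [1], the two other inequalities whose proofs were left to [3]. All envelopes, tests and algorithms below are those of Ahrens and Dieter.

In the algorithm, "generate $u$" means drawing a new independent uniform deviate from $(0,1)$, and "deliver $x$" means stopping with output $x$. Arithmetic is taken to be exact. One constant $\beta$ in [1] is defined as a maximum and evaluated numerically. The method is justified here for that maximum and for every larger $\beta<1$, but the printed decimal value is not re-derived.

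## 2. Gamma Distributions

For $a>1$ put

$$c=\sqrt{8/3},\qquad \mu=a-1,\qquad \sigma^2=a+c\sqrt a,\qquad d=\tfrac32c\,\sigma=\sqrt6\,\sigma,\qquad b=\mu+d .$$

The gamma $(a)$ density, scaled to have height 1 at its mode $\mu$, is

$$\varphi(x)=(x/\mu)^{\mu}e^{-(x-\mu)},\qquad x\ge0 .$$

The two covering curves are

$$g(x)=e^{-(x-\mu)^2/(2\sigma^2)},\qquad h(x)=(b/\mu)^{\mu}e^{-(1-\mu/b)x}.$$

**Theorem 2.1** (Dieter; [1], Lemma 3.2): *For every $a>1$ one has $\varphi(x)\le g(x)$ if $0\le x\le b$, and $\varphi(x)\le h(x)$ if $x\ge b$.*

*Proof:* The second inequality holds because $\ln\varphi$ is concave and $\ln h$ is its tangent at $b$. The first is trivial at $x=0$.

Let $0<x\le b$, and write $x=\mu+s\sigma=\mu(1+y)$, so that $s\le\sqrt6$ and $y=s\sigma/\mu$. Keep $s$ fixed and let $a$ increase from its given value, with primes denoting derivatives in $a$. Since $\sigma/\mu$ decreases to $0$, the point $x$ stays in $(0,b]$, and

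$$L=\frac1\mu\ln\frac{\varphi(x)}{g(x)}=\ln(1+y)-y+\frac{s^2}{2\mu}$$

tends to $0$. It is therefore enough to show that $L'\ge0$.

Differentiating $y^2=s^2\sigma^2/\mu^2$ gives $yy'=-s^2K/(2\mu^3)$, where

$$K=2\sigma^2-\mu(\sigma^2)'=a+1+\tfrac32c\sqrt a+\frac{c}{2\sqrt a}.$$

Hence

$$L'=-\frac{yy'}{1+y}-\frac{s^2}{2\mu^2}=\frac{s^2}{2\mu^2x}\,(K-x). \tag{2.1}$$

Finally, $\sigma<\sqrt a+c/2$ and $\frac34c^2=2$, so

$$x\le b<a-1+\tfrac32c\sqrt a+\tfrac34c^2<K. \tag{2.2}$$

Thus $L'\ge0$. ∎

Formula (2.1) also accounts for the constants. It holds for any $c>0$, and for fixed $s$ and large $a$ one has

$$K-x=\left(\tfrac32c-s\right)\sqrt a+\left(2-\tfrac12cs\right)+O(a^{-1/2}).$$

If $s>\frac32c$, or if $s=\frac32c$ and $c^2>8/3$, this is eventually negative. Then $L$ decreases to $0$, so $\varphi(x)>g(x)$ for all large $a$. The factor $\frac32c$ in $d$ can therefore never be raised, and with this factor $\sqrt{8/3}$ is the largest admissible $c$.

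This tightness explains why the familiar estimate $y-\ln(1+y)\ge y^2/(2+4y/3)$, $y\ge0$, does not suffice. It proves $\varphi\le g$ only up to $\mu+\sqrt{6a}+\frac32$, whereas $b=\mu+\sqrt{6a}+2+o(1)$.

The passage from the theorem to a sampling method follows [1]. The areas under $g$ on the real line and under $h$ on $[b,\infty)$ are

$$G=\sqrt{2\pi}\,\sigma,\qquad H=\varphi(b)\,b/d .$$

Let $\beta^*=\sup_{a>1}H/(G+H)$. The theorem gives $\varphi(b)\le e^{-3}$, and (2.2) gives $b<K<2\sigma^2$. Consequently

$$\beta^*\le\sup_{a>1}\frac HG\le\frac{2e^{-3}}{\sqrt{12\pi}}<\frac1{60}.$$

The numerical value reported in [1] is $\beta^*=0.00957\ldots$. For any $\beta$ with $\beta^*\le\beta<1$, the function

$$\chi(x)=\frac{\beta}{1-\beta}\,G\,\frac db\,e^{-d(x-b)/b}=\frac{\beta G}{(1-\beta)H}\,h(x)$$

satisfies $\chi\ge h$.

**Algorithm GN** (*Dieter-Ahrens*, $a>1$)

1. Compute $\mu,\sigma,d,b$.
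2. Generate $u$. If $u\le\beta$ go to 5.
3. Draw a standard normal deviate $s$ and set $x\leftarrow\mu+\sigma s$. Unless $0<x\le b$, go to 2.
4. Generate $u$. If $u\le\varphi(x)/g(x)$ deliver $x$, otherwise go to 2.
5. Draw a standard exponential deviate $s$ and set $x\leftarrow b(1+s/d)$.
6. Generate $u$. If $u\le\varphi(x)/\chi(x)$ deliver $x$, otherwise go to 2.

**Corollary 2.2:** *Let $a>1$ and $\beta^*\le\beta<1$. Then GN delivers an exact gamma $(a)$ sample, and the expected number $\alpha$ of trials satisfies*

$$\alpha\le\frac{\min(4.3,\ \sigma/\sqrt\mu\,)}{1-\beta}.$$

*Proof:* By Theorem 2.1 the ratios in Steps 4 and 6 are at most 1. A single trial therefore delivers $x$ with density $(1-\beta)\varphi(x)/G$, both on $(0,b]$ and on $(b,\infty)$. This proves exactness and gives $\alpha=G/((1-\beta)I)$, where

$$I=\int_0^\infty\varphi(x)\,dx=\Gamma(\mu+1)\,(e/\mu)^\mu .$$

Stirling's inequality $\Gamma(\mu+1)\ge\sqrt{2\pi\mu}\,(\mu/e)^\mu$, valid for all $\mu>0$ ([8], §12.33), yields $G/I\le\sigma/\sqrt\mu$. Also $I\ge1$, because $\varphi(x)\ge e^{-(x-\mu)}$ for $x\ge\mu$, and so $G/I\le G$. The first bound decreases with $a$ and the second increases. They meet at $\mu=1/(2\pi)$, where their value is below $4.3$. ∎

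## 3. Quick Tests for Gamma Distributions

The ratio in Step 4 is

$$q(s)=(1+s\sigma/\mu)^\mu e^{-s\sigma+s^2/2},\qquad s>-\mu/\sigma .$$

Algorithm GO of [1] first compares $u$ with a polynomial lower bound for $q(s)$, and evaluates $q$ only if that test fails. Such a test changes neither the output nor the number of trials. The next lemma therefore extends Corollary 2.2 to GO for $a\ge2.53$, which includes the range $a>2.53278\ldots$ stated in [1].

**Lemma 3.1** (Dieter-Ahrens; [1], Lemma 3.3): *Let $W=\sigma^2/\mu$. Then*

$$q(s)\ge1-\tfrac12s^2(W-1)\qquad\text{if } s\ge0,\ a>1;$$

$$q(s)\ge1-\tfrac12s^2(W-1)+s^3W/\sqrt a\qquad\text{if } -\mu/\sigma<s\le0,\ a\ge2.53 .$$

*Proof:* For $s\ge0$, combine $q\ge1+\ln q$ with $\ln(1+y)\ge y-y^2/2$.

For $s\le0$, put $t=-s\sigma/\mu\in[0,1)$ and

$$A=\frac\mu2\Big(1-\frac\mu{\sigma^2}\Big),\qquad B=\frac{\mu^2}{\sigma\sqrt a},\qquad p=At^2+Bt^3,\qquad T(t)=-\ln(1-t)-t-\frac{t^2}2 .$$

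Then $\ln q=-At^2-\mu T(t)$, and the claim is $q\ge1-p$. One may assume $p<1$. After taking logarithms, the claim reads

$$\frac B\mu\,t^3+\frac{p^2}\mu\Big(\frac12+\frac p3+\frac{p^2}4+\cdots\Big)\ge T(t). \tag{3.1}$$

*Reduction to one parameter value.* Since $c>1$, both

$$\frac B\mu=\frac{1-1/a}{\sqrt{1+c/\sqrt a}}\qquad\text{and}\qquad\frac A{\sqrt\mu}=\frac{\sqrt{1-1/a}}2\cdot\frac{1+c\sqrt a}{c+\sqrt a}$$

increase with $a$. For fixed $t$, so do $p/\sqrt\mu$, $p$ and the left side of (3.1). At $a=2.53$ one has $A>0.536$ and $B>0.649$, and lowering $A$ or $B$ only lowers that left side. It therefore suffices to take

$$\mu=1.53,\qquad A=0.536,\qquad B=0.649$$

and to show that $\Psi(t)=-\ln(1-p)-At^2-\mu T(t)$ is nonnegative on the interval where $p<1$.

*The remaining case.* Here $\Psi(0)=0$ and $\Psi'(t)=t^2N/D$, where $D=(1-t)(1-p)$ and

$$\begin{aligned}N&=(3B+2A^2t+2ABt^2)(1-t)-\mu(1-p)\\&\ge0.417-1.373\,t+0.941\,t^2+0.297\,t^3\\&\ge0.417-1.48\,t+1.297\,t^2\\&\ge\tfrac54(t-0.5)(t-0.65).\end{aligned}$$

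The second inequality uses $t(t-0.6)^2\ge0$. In the third, the difference of the two sides is $0.01075-0.0425\,t+0.047\,t^2$, whose discriminant is negative.

Thus $\Psi$ can decrease only on $[0.5,0.65]$. On that interval $D>1/5$, while $0<D\le1$ wherever $p<1$. So $\Psi\ge0$ on $[0,0.5]$, and for $t\ge0.5$

$$\tfrac45\Psi(t)\ge\int_0^{0.5}v^2(0.5-v)(0.65-v)\,dv-5\,(0.65)^2\,\frac{(0.15)^3}6>0.0018-0.0012>0 .\qquad∎$$

With its exact coefficients, the cubic $N$ appears numerically to acquire a double root near $a=2.5328$, the limit given in [1]. This suggests that [3] compares the same derivatives, and no novelty is claimed for that comparison. The integration in the last step makes it unnecessary to locate the double root.

## 4. Beta Distributions

Algorithm BS of [1], for the symmetrical beta $(a,a)$ distribution, accepts a normal deviate $s$ with $s^2\le2A$ with probability

$$r(s)=\big(1-s^2/(2A)\big)^Ae^{s^2/2},$$

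where now $A=a-1$. Its quick tests rest on the following bounds. The proof is a direct calculation, included for completeness, and may well agree with the one in [3].

**Lemma 4.1** (Dieter-Ahrens; [1], Lemma 4.2): *Let $a>3/2$, $s^2\le2A$ and $z=s^4/(8a-8)$. Then*

$$1-\frac{s^4}{8a-12}\le r(s)\le1-z+\frac{z^2}2 .$$

*Proof:* By continuity one may assume $y=s^2/(2A)<1$. Then

$$\ln r=A\big(\ln(1-y)+y\big)\le-Ay^2/2=-z,$$

and the upper bound follows from $e^{-z}\le1-z+z^2/2$.

The lower bound equals $1-ky^2$, where $k=A^2/(2A-1)$, and it is trivial unless $ky^2<1$. In that range

$$\frac{d}{dy}\ln\frac r{1-ky^2}=\frac{ky\,(1-Ay)^2}{A\,(1-y)(1-ky^2)}\ge0 .$$

Since the quotient $r/(1-ky^2)$ equals 1 at $y=0$, it is at least 1 throughout. ∎

## References

[1] Ahrens, J. H., and U. Dieter: Computer methods for sampling from gamma, beta, Poisson and binomial distributions. Computing **12**, 223–246 (1974).

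[2] Devroye, L.: The acceptance-complement method revisited. arXiv:2607.21275 (2026).

[3] Dieter, U., and J. H. Ahrens: Pseudo-random numbers. Preprint, 1972. (Reference [11] of [1].)

[4] Dieter, U., and J. H. Ahrens: Acceptance-rejection techniques for sampling from the gamma and beta distributions. Technical report, Department of Statistics, Stanford University, 1974.

[5] Greaves, D.: Extended one-liners for the gamma, Poisson, and binomial distributions. arXiv:2609.11539 (2026).

[6] Marsaglia, G., and W. W. Tsang: A simple method for generating gamma variables. ACM Trans. Math. Software **26**, 363–372 (2000).

[7] Pinelis, I.: Monotonicity properties of the gamma family of distributions. arXiv:2012.13578 (2020).

[8] Whittaker, E. T., and G. N. Watson: A Course of Modern Analysis, 4th ed. Cambridge University Press. 1927.
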